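# How Small Can the Populations of a Non-Elitist Co-evolutionary Algorithm Be on the Diagonal Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-evolutionary algorithms (CoEAs) solve maximin problems by letting two populations compete. For the binary zero-sum game DIAGONAL, Lehre and Lin (2025) proved that two single-pair CoEAs need exponential time, and gave a conditional polynomial bound for PDCoEA with logarithmic populations. We ask how much smaller the populations can be if selection and the mutation rate are chosen freely.

We consider all non-elitist CoEAs that select using payoffs alone and mutate both populations in every generation at a common rate $\chi/n$. Let $\chi$ lie between an inverse polynomial in $n$ and a sufficiently small constant. We show that the population size necessary and sufficient for polynomial expected runtime is
$$\Theta\!\left(\frac{\log n}{\log\log(1/\chi)}\right).$$
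The lower bound allows arbitrary selection with unlimited memory, and the matching algorithm uses memory. No $\chi\in(0,1]$ permits size $o(\log n/\log\log n)$. If parent pairs are sampled independently from one distribution, as in PDCoEA, then $\Omega(\log n)$ is necessary for every $\chi\in(0,1]$. By contrast, if the game reports draws, then 32 individuals per population suffice at $\chi=1/n$.

## Introduction

Many adversarial problems only reveal whether a design passes a test, or which of two players wins. CoEAs have been applied to such problems since the work of Hillis (1990) on sorting networks. They need no objective fitness function, because each population provides the standard against which the other is measured.

In a non-elitist CoEA, this standard is itself subject to mutation. A weakened design goes unnoticed if the test that would have exposed it has also weakened. Larger populations and lower mutation rates are the two obvious remedies. This paper determines how far the second can replace the first on DIAGONAL.

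**Related Work:** Watson and Pollack (2001) used games that compare numbers of 1-bits to study how populations lose contact with each other. Lehre (2022) introduced PDCoEA and showed that it fails at high mutation rates. Lehre and Lin (2024) introduced DIAGONAL and approximated its optimum with an alternating $(1,\lambda)$-CoEA using polynomially many offspring. Benford and Lehre (2024) proved that CoEAs retaining one individual are inefficient on a class of symmetric games.

The closest work is Lehre and Lin (2025). They prove exponential lower bounds on DIAGONAL for RLS-PD and the (1+1)-CoEA. For PDCoEA with $\lambda\ge c\log n$ and small constant $\chi$, they obtain runtime $O(\lambda n(\lambda^2+n^2))$ with constant probability. This requires a prescribed initialisation and an assumption on the population dynamics. Their lower bounds concern one selection rule at population size one, so they leave open whether other selection rules need large populations.

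For constant $\chi$, a logarithmic lower bound follows from the classical observation that all offspring may deteriorate in the same generation (Rowe and Sudholt 2012). That event has probability $\chi^{\Theta(\lambda)}$ for small $\chi$, so it gives only $\Omega(\log n/\log(1/\chi))$. At $\chi=1/n$ this is a constant.

Our lower bound is a co-evolutionary form of Muller's ratchet (Muller 1964). Its last step uses a standard exponential potential; see Lehre (2010) and Doerr (2020) for negative drift in populations. Our algorithm keeps weak individuals because they distinguish between opponents. This idea appears in Ficici and Pollack (2001) and is related to reduced virulence (Cartlidge and Bullock 2004).

**Our Contributions:** All results concern the non-elitist, payoff-based CoEAs of Algorithm 1.

1. We prove a runtime lower bound for every selection mechanism and every $\chi\in(0,1]$ (Theorem 1). Under independent sampling of parent pairs, it shows that the population size $c\log n$ of Lehre and Lin (2025) cannot be reduced by more than a constant factor.
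2. For $n^{-O(1)}\le\chi\le\chi_0$, where $\chi_0$ is a small constant, we construct a selection mechanism with memory that matches the general lower bound on the population size (Theorem 2). It works from every initialisation and needs no assumption on the dynamics.
3. We show that reporting draws reduces the sufficient size in this range to $O(\log n/\log(1/\chi))$ (Proposition 1).

## Preliminaries & Problem

**Notations:** We write $|x|_1$ for the number of 1-bits of $x$, and $[n]:=\{1,\dots,n\}$. An offspring is *mutated* if at least one of its bits was flipped. All proofs are in the appendix.

**Definition 1** (Lehre and Lin 2024)**.** For $\mathcal X=\mathcal Y=\{0,1\}^n$, the DIAGONAL game has payoff $g(x,y)=1$ if $|x|_1\ge|y|_1$, and $g(x,y)=-1$ otherwise. In the first case $x$ *beats* $y$, and in the second $y$ beats $x$. The optimum is $(1^n,1^n)$.

### Payoff-Based Co-evolutionary Algorithms

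> **Algorithm 1: Payoff-Based CoEA**
>
> **Require:** Populations $P_0\in\mathcal X^\lambda$ and $Q_0\in\mathcal Y^\lambda$, parameter $\chi\in(0,1]$, and a selector.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Show the matrix $M_t=\big(g(P_t(i),Q_t(j))\big)_{i,j\in[\lambda]}$ to the selector.
> 2. Using $M_0,\dots,M_t$ and its own random bits, the selector assigns a parent in $P_t$ to each slot of $P_{t+1}$, and a parent in $Q_t$ to each slot of $Q_{t+1}$.
> 3. Create each offspring by flipping every bit of its parent independently with probability $\chi/n$.

The runtime is $T:=\min\{t\lambda\mid 1^n\in P_t\text{ and }1^n\in Q_t\}$. Counting payoff evaluations instead adds a factor of $O(\lambda)$.

The selector may know the game, the parameters and the whole genealogy, but it does not see the bit strings. It is *i.i.d.* if, given the past, the $\lambda$ parent pairs of a generation are independent and identically distributed. PDCoEA has an i.i.d. selector. Algorithms that keep unmutated copies, or freeze one population while the other evolves, are outside the model.

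### Ranks and Scores

**Definition 2.** The *rank* of $x\in\mathcal X$ is $2|x|_1+1$, and the rank of $y\in\mathcal Y$ is $2|y|_1$. A rank is *occupied* if some current individual has it. The *score* of an individual is the number of current opponents it beats.

**Lemma 1.** *Of two opponents, the one of higher rank wins. Within a population, the score is a non-decreasing function of the rank. Two scores in the same population differ if and only if some opponent has a rank strictly between the two ranks.*

Thus losing a 1-bit at rank $v$ is visible only if rank $v-1$ is occupied.

## Lower Bounds for Every Selection Mechanism on Diagonal

Let
$$L:=\min\{2\lambda+1,\lfloor\ln(e/\chi)\rfloor\},\qquad K:=\left\lfloor \frac{n}{(600L)^{4\lambda}}\right\rfloor .$$
For an i.i.d. selector, we instead take $L:=\min\{3,\lfloor\ln(e/\chi)\rfloor\}$ and define $K$ accordingly. Let $Z_t$ be the smallest number of 0-bits of an individual in $P_t$ or $Q_t$.

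The argument has two steps. First, one of the $L$ ranks just below the highest rank holds at most $2\lambda/L$ individuals, so it becomes vacant with probability roughly $\chi^{2\lambda/L}$. Second, the individuals above this gap each lose a 1-bit, lowest rank first. No payoff changes during the second step, so the selector cannot react. The required order costs a factor $L^{-O(\lambda)}$, and for $L\approx\ln(1/\chi)$ the first step costs only $e^{-O(\lambda)}$.

The selector keeps copying and discarding individuals during the second step, so the mutations must be placed on surviving lineages. A *cut* of a rooted forest is a set of nodes that meets every root-to-leaf path exactly once.

**Lemma 2.** *Suppose a forest has $s$ leaves and every root-to-leaf path has $b$ nodes. If $0<\rho b\le1/2$, then $\sum_{C}\rho^{|C|}\ge(\rho b)^s$, where $C$ ranges over all cuts.*

**Lemma 3.** *Let $B:=1+2L\lfloor1/(L\chi)\rfloor$ and $q:=(4e^4L)^{-4\lambda}$. Given any history with $Z_t<K$, with probability at least $q$ no 0-bit is flipped in the next $B$ generations and $Z_{t+B}\ge Z_t+1$.*

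Near the optimum, these losses outweigh all improving mutations.

**Theorem 1.** *Consider any payoff-based CoEA on* DIAGONAL *with $\chi\in(0,1]$ and $Z_0\ge K$. For every integer $t\ge1$, the probability that either population contains $1^n$ by generation $t$ is at most $2t^2\,2^{-K}$.*

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Consider a payoff-based CoEA whose initial individuals are uniformly random or all have $n/2$ ones. Then $T\ge2^{\Omega(\sqrt n)}$ with probability $1-2^{-\Omega(\sqrt n)}$ in each of these cases:*

1. *$\chi\le e^{-e}$ and $\lambda\le c\ln n/\ln\ln(1/\chi)$;*
2. *$\chi\le1$ and $\lambda\le c\ln n/\ln\ln n$;*
3. *$\chi\le1$, the selector is i.i.d., and $\lambda\le c\ln n$.*

*For constant $\lambda$ and any $\chi\le1$, we have $T\ge2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

## A CoEA with Optimal Population Size Solves Diagonal

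Fix $\alpha>0$. Throughout this section $n^{-\alpha}\le\chi\le\chi_0$, where $\chi_0$ is a sufficiently small absolute constant, and $n$ is sufficiently large.

The lower bound suggests occupying many consecutive ranks. Mutations at an interior rank are then visible, so errors can enter only from the two ends. The algorithm rebuilds the ends faster than errors travel inwards. Near the optimum, improving mutations are too rare to rebuild the upper end, and a comparison between siblings protects it instead.

### The Ladder CoEA

**Parameters:** Let $\ell:=\ln(1/\chi)$ and
$$k:=\lfloor\ell^{1/10}\rfloor,\quad J:=k^4,\quad r:=1000\left\lceil\frac{\ln(n/\chi)}{\ell}\right\rceil,\quad a:=\left\lceil\frac{\ell}{J\ln k}\right\rceil,\quad m:=ar,\quad S:=Jm .$$
These satisfy
$$a\ge k^5,\qquad S\le\frac{2r\ell}{\ln k}\le\frac{4000\ln(n/\chi)}{\ln k},\qquad k^{-S}\le\chi^r\le(\chi/n)^{1000}.\tag{1}$$
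A *sweep* consists of $w:=\lfloor1/(k\chi)\rfloor$ generations, and an *epoch* consists of $k^2$ sweeps.

**Registers:** The slots are grouped into the following registers.

- The *rungs* $R_{-J},\dots,R_J$ each have $m$ slots, divided into $r$ blocks of size $a$.
- The registers $\Pi_+$ and $\Pi_-$ each hold $S$ individuals, called *probes*.
- The registers $U_1$ and $U_2$ each have $S$ *cells*. A cell is two slots with a common parent.

For the analysis we keep an integer $z$, and give $R_i$ and $U_i$ the *nominal rank* $z+i$. An individual is *exact* if it has the nominal rank of its register. A cell is exact if its parent is. A rung is *pure* if all its members are exact.

Each register has slots reserved in both populations and uses those matching the parity of its contents. Hence $\lambda=9S$ suffices. After seeing the payoffs, the selector edits the registers by copying current individuals. The final content of a slot is its next parent. Unspecified choices are arbitrary.

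**Updating the rungs:** Each active side $\sigma\in\{+,-\}$ has a pointer $p_\sigma$. At the start of a sweep, $p_\sigma$ is reset to $0$, writing restarts at the first block, and $\Pi_\sigma$ is filled with the first member of $R_0$.

A probe *fires* if its score is strictly above (for $\Pi_+$) or strictly below (for $\Pi_-$) the median score of its register. Each generation performs three steps on the active sides.

1. *Insert.* If $p_\sigma\le J-2$, each firing probe fills the next block of $R_{\sigma(p_\sigma+2)}$. Once all $r$ blocks are written, increase $p_\sigma$ and ignore the remaining probes of this generation.
2. *Clean.* Fill $R_0$ with one of its members of median score. Then treat $i=1,\dots,J$ in order. For $\sigma=+$, consider the members of $R_i$ that beat the first member of $R_{i-1}$, and keep those of least score. For $\sigma=-$, consider the members of $R_{-i}$ that lose to the first member of $R_{-(i-1)}$, and keep those of greatest score. Overwrite all other members with a kept one, if there is one.
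3. *Refill.* Fill $\Pi_\sigma$ with the first member of $R_{\sigma p_\sigma}$.

**Updating the cells:** An offspring in $U_1$ *falls* if it loses to more than half of the offspring in $R_0$. An offspring in $U_2$ falls if it loses to more than half of the offspring in $U_1$.

Each cell continues with its first offspring that does not fall. If both fall, it takes any offspring of its register that does not fall. If exactly one offspring of a cell falls, the other is a *witness*. Finally, each witness overwrites one cell of its register, with the cells taken in cyclic order.

> **Algorithm 2: Ladder CoEA**
> 1. For $\lceil n\ln n/\chi\rceil$ generations, let every slot be its own parent. Let $x$ and $y$ be the first individuals of the two populations.
> 2. Create offspring $x',x''$ of $x$ and $y'$ of $y$. Fill $R_1,R_0,R_{-1}$ with $x',y',x''$, respectively. Here $z$ is the rank of $y'$.
> 3. **Phase 1.** Perform $\lfloor n-2n/k^2\rfloor$ sweeps with both sides active. After each sweep, move $R_{i+1}$ to $R_i$ for all $i<J$. This increases $z$ by one.
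> 4. **Phase 2.** Fill $U_1$ with the first member of $R_1$. From now on only side $-$ is active, $\Pi_+$ is filled with the first member of $R_0$, and the cells are updated. Repeat epochs as follows.
>    - If a probe of $\Pi_+$ fires in the first generation, the first such probe, the *founder*, fills $U_2$. Otherwise $U_2$ is idle in this epoch.
>    - If $U_2$ has produced at least $S$ witnesses between being filled and the end of the epoch, *promote* it. Move $R_{i+1}$ to $R_i$ for all $i<0$, fill $R_0$ with an offspring of median score in $U_1$, and move $U_2$ to $U_1$. This increases $z$ by one.
> 5. When the two phases have used $\lceil n/\chi^3\rceil$ generations in total, return to line 1.

We call one pass through these lines an *attempt*. It has a *good start* if line 2 makes $R_{-1},R_0,R_1$ pure and $\big||y'|_1-n/2\big|\le\sqrt n$.

Since $k\le(\alpha\ln n)^{1/10}$, a good start has two consequences. Exact members of active rungs always have at least $n/(2k^2)$ ones, and in Phase 1 also at least $n/(2k^2)$ zeros. In Phase 2, every individual of rank at least $z$ has at most $2n/k^2$ zeros.

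### Conditions on the Mutations

For the parent of $\Pi_\sigma$, designate $\lceil n/(2k^2)\rceil$ positions. Choose 0-bits for $\sigma=+$ and 1-bits for $\sigma=-$ if there are enough, and arbitrary positions otherwise. A probe is *productive* if exactly one bit flips and that bit is designated.

A sweep has one *fault* for each rung with at least $m/4$ mutated offspring during the sweep. It also has one fault for each side with fewer than $2rJ$ productive probes.

A *birth* is the creation of the two offspring of a cell. It is *irregular* if a 0-bit flips or at least two bits flip in total. We use four conditions.

- **(E1)** In each generation, at most $r/10$ offspring in the registers are mutated. In each sweep, at most $r/10$ probes have two or more flips.
- **(E2)** The first sweep has no fault. Every sequence of at most $J$ consecutive sweeps has fewer than $J/4$ faults.
- **(E3)** In each epoch, each $U_i$ has at most $S/20$ irregular births from parents with at most $2n/k^2$ zeros.
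- **(E4)** Suppose $U_i$ has at least $S/2$ exact cells at the start of every generation of an epoch except possibly the first. Then at least $S$ births in its exact cells during these generations flip exactly one bit in total, and that bit is a 1-bit.

**Lemma 4.** *Given a good start, (E1)–(E4) hold throughout the attempt with probability at least $4/5$.*

### Maintaining the Ladder

**Lemma 5.** *Assume a good start and (E1). Suppose that on each active side, $R_0,\dots,R_{\sigma j_\sigma}$ are pure at the start of a sweep, where $j_\sigma\ge1$ and $R_{\sigma j_\sigma}$ has no fault in this sweep. Then $R_0,\dots,R_{\sigma(j_\sigma-1)}$ are pure after every cleaning step of the sweep. If the sweep has no fault, then $R_0,\dots,R_{\sigma(J-1)}$ are pure at its end. In Phase 2, these conclusions hold as long as rank $z+1$ is occupied in every generation.*

Each fault therefore costs only a constant number of rungs, and one sweep without faults repairs the loss.

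**Lemma 6.** *Assume a good start and (E1)–(E4). Then $R_0$ is pure after every generation. In Phase 2, at least $4S/5$ cells of $U_1$ are exact after every generation, and every epoch with an exact founder ends in a promotion.*

**Theorem 2.** *There are absolute constants $\chi_0,C>0$ such that the following holds for every fixed $\alpha>0$, all sufficiently large $n$, and all $\chi\in[n^{-\alpha},\chi_0]$. The Ladder CoEA is a payoff-based CoEA with*
$$\lambda\le\frac{C(1+\alpha)\ln n}{\ln\ln(1/\chi)} .$$
*From any initial populations, its expected runtime on* DIAGONAL *is $O(\lambda\,n^{3/2}\log n/\chi^4)$.*

Together with Corollary 1, this determines the required population size up to a constant factor. It is $\Theta(\log n)$ for small constant $\chi$, and $\Theta(\log n/\log\log n)$ for $\chi=1/n$.

### The Effect of Draws

The lower bound relies on a mutation being invisible unless the adjacent rank is occupied. Reporting draws, as in the experiments of Alcaraz-Herrera and Cartlidge (2021), removes this obstacle.

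**Proposition 1.** *Replace the payoff by $\operatorname{sign}(|x|_1-|y|_1)$. If $\chi\le1/16$ and $\lambda\ge16\ln(n/\chi)/\ln(1/\chi)$, then a payoff-based CoEA with an i.i.d. selector finds $(1^n,1^n)$ in expected runtime $\lambda\cdot\mathrm{poly}(n/\chi)$.*

For $\chi=1/n$, this gives $\lambda=32$. Without draws, every constant population size needs exponential time by Corollary 1.

## Conclusion and Discussion

For non-elitist, payoff-based CoEAs with a common mutation parameter $\chi\le1$, DIAGONAL requires growing populations under every selection mechanism. For $n^{-O(1)}\le\chi\le\chi_0$, lowering the mutation rate reduces the required size by a factor of order exactly $\log\log(1/\chi)$. Independent sampling of parent pairs cannot obtain even this reduction.

The Ladder CoEA serves to establish tightness. Its constants are large, and we have not optimised its runtime. It uses memory and prescribed offspring numbers, so Theorem 2 gives no upper bound for PDCoEA. It remains open whether a memoryless i.i.d. selector can solve DIAGONAL with $O(\log n)$ individuals.

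## Appendix

### Proof of Lemma 1

We have $2|x|_1+1>2|y|_1$ if and only if $|x|_1\ge|y|_1$. Hence the score counts the opponents of smaller rank, which gives all claims. ∎

### Proof of Lemma 2

We use induction on $b$. Both sides are multiplicative over the trees of the forest, so it suffices to treat one tree. For $b=1$, both sides equal $\rho$.

For $b>1$, a cut is either the root alone or a cut of the forest below the root. The sum is therefore at least $\rho+(\rho(b-1))^s$. This suffices, because
$$(\rho b)^s-(\rho(b-1))^s\le s\rho(\rho b)^{s-1}\le s2^{1-s}\rho\le\rho.\qquad∎$$

### Proof of Lemma 3

Put $N:=2\lambda$, $\rho:=\chi/2$ and $b:=\lfloor1/(L\chi)\rfloor$. Since $L\le\ln(e/\chi)\le1/\chi$, we have
$$b\ge1,\qquad \frac1{4L}\le\rho b\le\frac12,\qquad \chi B\le3 .$$

Let $\zeta$ be the highest occupied rank in generation $t$. Since $Z_t<K$, we have $K\ge1$ and hence $n\ge(600L)^4$. An individual of rank at least $\zeta-L$ therefore has at most $K+L\le n/2$ zeros.

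A generation has no flips with probability $u:=(1-\chi/n)^{nN}\ge e^{-2\chi N}$. Adding one specified flip to a pattern of flips multiplies its probability by at least $\chi/n$. For a parent of rank at least $\zeta-L$, summing over its 1-bits gives a factor of at least $\rho$.

*Step 1: opening a gap.* We claim that with probability at least $ue^{-2N}$, the next generation flips no 0-bit and leaves some rank $\zeta-j$, with $j\in[L]$, unoccupied.

After the parents are chosen, one of these $L$ ranks is the parent rank of at most $\lfloor N/L\rfloor$ slots. It becomes unoccupied if each of these offspring flips exactly one 1-bit and nothing else flips. This has probability at least $u\rho^{\lfloor N/L\rfloor}$.

If $L=N+1$, the exponent is zero. If $L=\lfloor\ln(e/\chi)\rfloor$, then $L\ge\frac12\ln(1/\rho)$, so $\rho^{N/L}\ge e^{-2N}$.

The remaining case is an i.i.d. selector with $L=3$. Ranks $\zeta-1$ and $\zeta-3$ belong to the same population, so a slot chooses one of them with probability at most $1/2$. With probability at least $2^{-\lambda}u$, no slot chooses that rank and nothing flips. This proves the claim.

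*Step 2: descending unnoticed.* Condition on an outcome of Step 1, and fix all random bits of the selector. For $i\in[j]$, let *class $i$* consist of the current individuals of rank $\zeta-j+i$ and their descendants.

Consider the *reference run*, in which nothing flips for the next $2Lb$ generations. Its genealogy is deterministic. Divide it into $2L$ windows of $b$ generations, and let $s_i(v)$ be the size of class $i$ at the end of window $v$. Then
$$\sum_{h=0}^{L-1}\sum_{i=1}^{j}s_i(h+i)\le\sum_{v=1}^{2L}\sum_{i=1}^j s_i(v)\le2LN .$$
So we can fix an offset $h\in\{0,\dots,L-1\}$ with $\sum_i s_i(h+i)\le2N$.

Let $F_i$ be the forest formed by the members of class $i$ at the end of window $h+i$ and their ancestors born in that window. Choose a cut in every $F_i$, and choose one 1-bit in every node of these cuts. Suppose exactly the chosen bits flip.

We show by induction over the generations that the payoff matrices are those of the reference run. If they agree so far, the selector chooses the same parents. Every new individual thus has either its reference rank or that rank lowered by two.

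A payoff can differ only if a lowered individual of reference rank $v$ meets an unlowered opponent of reference rank $v-1$. For class $1$, no individual has reference rank $v-1$. For class $i>1$, the opponent belongs to class $i-1$. That class is entirely lowered by the end of window $h+i-1$, before any member of class $i$ is lowered. This completes the induction.

At the end, all classes are lowered, and all other individuals have rank at most $\zeta-j-1$. The highest rank is therefore at most $\zeta-2$, which gives $Z_{t+B}\ge Z_t+1$.

Different choices of cuts and bits give disjoint events. By Lemma 2, their total probability is at least $u^{2Lb}(\rho b)^{2N}$. Combining the two steps gives probability at least
$$u^Be^{-2N}(4L)^{-2N}\ge e^{-8N}(4L)^{-2N}=q.\qquad∎$$

### Proof of Theorem 1

We may assume $K\ge1$. Let $N:=2\lambda$ and $X_t:=\min\{Z_t,K\}$.

For each offspring slot, mark $X_t$ zeros of its parent. The decrease $(X_t-X_{t+1})^+$ is at most the number of marked bits that flip. Let $H$ be the sum of these decreases over a period of $B$ generations. Given any history before the period,
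$$\mathrm E[2^H]\le(1+\chi/n)^{NKB}\le e^{3NK/n}\le e^{q/4}\le1+q/2 .$$
Here we used $K/n\le q\cdot7^{-N}\le q/(12N)$.

Let $X$ and $X'$ be the values at the start and end of the period. We always have $2^{X-X'}\le2^H$.

If $X<K$, then on the event of Lemma 3 we have $H=0$ and $2^{X-X'}\le1/2$. Hence $\mathrm E[2^{X-X'}]\le\mathrm E[2^H]-q/2\le1$. If $X=K$, then $\mathrm E[2^{-X'}]\le2\cdot2^{-K}$. In both cases $\mathrm E[2^{-X'}]\le2^{-X}+2^{-K}$, so
$$\mathrm E[2^{-X_{sB}}]\le(s+1)2^{-K}\qquad\text{for all }s\ge0 .$$

If $1^n$ appears in the period starting at generation $sB$, then $2^{H-X_{sB}}\ge1$. By Markov's inequality, this has probability at most $2(s+1)2^{-K}$. Summing over $s=0,\dots,t-1$ proves the theorem. ∎

### Proof of Corollary 1

In the three cases we use $L\le\ln(e/\chi)$, $L\le2\lambda+1$ and $L\le3$, respectively. For small $c$, each gives $(600L)^{4\lambda}\le\sqrt n$, so $K\ge\lfloor\sqrt n\rfloor$. For constant $\lambda$, we have $K=\Omega(n)$.

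Since $K\le n/4$, Hoeffding's inequality shows that $Z_0\ge K$ fails with probability at most $2\lambda e^{-n/8}$. Now apply Theorem 1 with $t=\lfloor2^{K/4}\rfloor$. ∎

### Proof of Lemma 4

We use two Chernoff bounds for a binomial variable $Y$. If its mean is at most $\mu$, then $\Pr(Y\ge y)\le(e\mu/y)^y$. If its mean is at least $\mu$, then $\Pr(Y\le\mu/2)\le e^{-\mu/8}$. Choosing $\chi_0$ small makes $k$ as large as needed.

*(E1).* Both counts have mean at most $9S\chi\le18r\ell\chi$. Each exceeds $r/10$ with probability at most $(180e\ell\chi)^{r/10}\le\chi^{r/20}$.

*(E2).* A rung has at most $m/k$ mutated offspring per sweep in expectation. It has a fault with probability at most $(4e/k)^{m/4}\le k^{-m/8}$.

A probe is productive with probability at least $\chi/(4k^2)$. A side thus has at least $Sw\chi/(4k^2)\ge mk/8$ productive probes in expectation. Since $2rJ\le2m/k$, it has a fault with probability at most $e^{-mk/64}\le k^{-m/8}$.

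The first sweep therefore has a fault with probability at most $(2J+3)k^{-m/8}\le1/10$.

The probabilities of being mutated or productive do not depend on the history, and different faults concern different offspring. Hence faults are independent. A given sequence of at most $J$ sweeps has $J/4$ or more faults with probability at most
$$\big(J(2J+3)k^{-m/8}\big)^{J/4}\le k^{-S/64}.$$

*(E3).* Each birth in question is irregular with conditional probability at most $4\chi/k^2+2\chi^2\le5\chi/k^2$. An epoch has at most $k/\chi$ generations. The count is thus dominated by a binomial variable of mean at most $5S/k$. It exceeds $S/20$ with probability at most $(100e/k)^{S/20}\le k^{-S/40}$.

*(E4).* Follow $S/2$ exact cells in each generation, for as long as that many exist. Their parents have at least $3n/4$ ones, so each birth has the required form with conditional probability at least $\chi/2$. There are at least $k/(2\chi)$ generations. Comparison with a binomial variable of mean at least $Sk/8$ bounds the failure probability by $e^{-Sk/64}\le k^{-S/40}$.

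By (1), every failure probability apart from that for the first sweep is at most $(\chi/n)^{15}$. A union bound over the $O(n/\chi^3)$ events completes the proof. ∎

### Proof of Lemma 5

Lemma 1 gives two facts.

**(a)** Suppose the first member of $R_{\sigma(i-1)}$ is exact. Then cleaning keeps every exact member of $R_{\sigma i}$. If there is such a member and rank $z+\sigma(i+1)$ is occupied, then $R_{\sigma i}$ becomes pure.

**(b)** By (E1), most probes are unmutated, so the median score is that of their parent's rank. A firing probe with one flip therefore differs in rank from its parent by exactly $2\sigma$. Conversely, a probe with this rank difference fires whenever the rank in between is occupied.

For a side $\sigma$, let $I(j)$ be the following statement:

> The rungs $R_0,\dots,R_{\sigma(j-1)}$ are pure. Every non-exact slot of $R_{\sigma j}$ has, during this sweep, been mutated or received a probe with at least two flips.

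Initially $I(j_\sigma)$ holds. We show that $I(j)$ persists from one generation to the next if $R_{\sigma j}$ has no fault, treating the active sides together.

A probe inserted into $R_{\sigma i}$ with $i\le j$ has its parent in the pure rung $R_{\sigma(i-2)}$. By (b), it is exact unless it has at least two flips. By (E1), such probes fill at most $ar/10=m/10$ slots during the sweep. Before cleaning, each of $R_0,\dots,R_{\sigma j}$ therefore has fewer than $m/4+m/10<m/2$ non-exact members.

All their nominal ranks are thus occupied. Both $z-1$ and $z+1$ are occupied, using the other side in Phase 1 and the hypothesis in Phase 2. A member of $R_0$ with median score is therefore exact. Applying (a) for $i=1,\dots,j$ restores $I(j)$. This proves the first claim.

Now suppose the sweep has no fault. We show that $I(p+1)$ holds from the time the pointer reaches $p$. For $p=0$ this follows from the argument above.

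While the pointer equals $p\le J-2$, the probes have an exact parent. Whenever $R_{\sigma(p+2)}$ contains an exact member, its nominal rank is occupied. By (a), cleaning then makes $R_{\sigma(p+1)}$ pure, and so keeps all exact members of $R_{\sigma(p+2)}$. Once all $r$ blocks are written, every non-exact slot of this rung has been mutated or received a probe with at least two flips. There are fewer than $m/2$ such slots, so $I(p+2)$ holds after cleaning.

Finally, $I(p+1)$ and (b) imply that every productive probe fires. Each increase of the pointer uses $r$ firing probes and discards at most $r/10$. The $2rJ$ productive probes therefore bring the pointer to $J-1$, and $I(J)$ holds at the end. ∎

### Proof of Lemma 6

We use induction over the generations. We also maintain that no cell of $U_1$, or of a non-idle $U_2$, has a parent below its nominal rank.

In Phase 2, the hypothesis for the previous generation and (E1) imply that more than half of the offspring in each of $R_0$ and $U_1$ are exact. So ranks $z$ and $z+1$ are occupied, and Lemma 5 applies. Moreover, an offspring in $U_i$ falls if and only if it is below its nominal rank.

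*The rungs.* At the start of a sweep, let $d_\sigma$ be the largest $d$ such that $R_0,\dots,R_{\sigma d}$ are pure. A good start gives $d_\sigma\ge1$. Moving the rungs reduces $d_\sigma$ by at most one, provided the new $R_0$ is pure.

By Lemma 5, a sweep without faults is followed by $d_\sigma\ge J-2$. This applies to the first sweep by (E2).

If a sweep has $f$ faults, where $1\le f\le d_\sigma-2$, then some $R_{\sigma j}$ with $d_\sigma-f\le j\le d_\sigma$ has no fault. By Lemma 5, the sweep and the subsequent move reduce $d_\sigma$ by at most $f+2\le3f$.

By (E2), a run of consecutive faulty sweeps has fewer than $J/4$ faults in total. So $d_\sigma-f\ge J-2-3J/4\ge2$ in every such sweep, and the argument continues to apply. In particular, $R_0$ stays pure, and in Phase 1 the rung $R_1$ is pure before and after every move. Promotions are checked below.

*The cells.* The register $U_1$ starts with all cells exact. A founder has rank at least $z+2$, because it fires and its parent has rank $z$. Unmutated offspring do not fall, and they exist by (E1). Cells therefore never drop below their nominal rank, and (E3) covers all their births.

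In a birth that is not irregular, one offspring is unchanged and the other is unchanged or two ranks lower. Such a birth keeps an exact cell exact. If it produces a witness, then the parent was exact, and so is the witness.

Each irregular birth can thus spoil at most two cells: its own, and the one its witness overwrites. Any $S$ consecutive witnesses overwrite all cells. This gives the following bound.

**(c)** Suppose all cells were exact at the start of a time interval, or at least $S$ witnesses appeared in it. Then the number of non-exact cells at its end is at most twice the number of irregular births in it.

In the first epoch, $U_1$ starts with all cells exact. In any later epoch, the cells now forming $U_1$ produced at least $S$ witnesses in the preceding epoch, either by (E4) or by the promotion rule. By (c) and (E3), at most $2(S/20+S/20)=S/5$ of them are non-exact.

If the founder is exact, (c) shows that $U_2$ has at most $S/10$ non-exact cells throughout the epoch. By (E4), it produces at least $S$ witnesses and is promoted.

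Whenever $U_2$ is promoted, whatever its founder, (c) shows that at most $S/10$ of its cells are non-exact. So the new $U_1$ satisfies the invariant. Ranks $z$ and $z+2$ are both occupied just before the promotion, so an offspring of median score in the old $U_1$ has rank $z+1$. The new $R_0$ is therefore pure. ∎

### Proof of Theorem 2

The bound on $\lambda=9S$ follows from (1).

After line 1, the $2n$ bits of $x$ and $y$ are independent given the start of the attempt. Each equals $1$ with probability within $n^{-2}/2$ of $1/2$. The pair is thus within total variation distance $1/n$ of uniform.

With probability $\Omega(n^{-1/2})$, we therefore have $|x|_1=|y|_1$ with this value within $\sqrt n$ of $n/2$. With further probability $\Omega(\chi)$, both $x'$ and $y'$ are unmutated and $x''$ flips exactly one bit, a 1-bit. So every attempt has a good start with probability $\Omega(\chi/\sqrt n)$.

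Assume a good start. Phase 1 takes at most $n/\chi$ generations. Consider an epoch that begins with the invariants of Lemma 6 and with $z<2n$. The parent of $\Pi_+$ has some number $d\ge1$ of zeros.

Each probe exceeds rank $z$ with probability at most $\chi d/n$, and has rank exactly $z+2$ with probability at least $(1-\chi)\chi d/n$. So with probability $\Omega(\min\{1,S\chi d/n\})$, some probe exceeds rank $z$ and the first such probe has rank $z+2$. Under (E1), exactly the probes above rank $z$ fire, so this probe is an exact founder. By Lemma 6, $z$ then increases unless one of (E1)–(E4) fails.

Each value of $d$ corresponds to two values of $z$. The expected number of epochs until $z=2n$ or a condition fails is therefore
$$O\left(\sum_{d=1}^n\Big(1+\frac{n}{S\chi d}\Big)\right)=O(n\ell/\chi),$$
where we used $S\ge r\ge\ln n/\ell$. This amounts to $O(nk\ell/\chi^2)$ generations. By Markov's inequality, the budget in line 5 runs out first with probability $O(k\ell\chi)\le1/10$.

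When $z=2n$, Lemma 6 shows that ranks $2n$ and $2n+1$ are occupied, so the optimum has been found. By Lemma 4, a good start thus leads to success with probability at least $1/2$.

The expected number of attempts is $O(\sqrt n/\chi)$, and each takes $O(n\log n/\chi^3)$ generations. ∎

### Proof of Proposition 1

In every generation, all slots receive the same parent pair $(x,y)$, determined by the past. The selector is therefore i.i.d.

An attempt first follows the first offspring of each population for $\lceil n\ln n/\chi\rceil$ generations. As above, this gives $|x|_1=|y|_1$ with probability $\Omega(n^{-1/2})$.

It then applies the following rule for $\lceil8n^3/\chi^2\rceil$ generations. If two opposing offspring draw with each other and each beats more than half of its opponents, select them. Otherwise, select from each population an offspring that draws with more than half of its opponents.

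Suppose $|x|_1=|y|_1$ and more than half of each population is unmutated. Then the first option selects a pair with a larger common number of ones. The second option is always available and preserves that number.

In one generation, the condition on unmutated offspring fails with probability at most $2\cdot2^\lambda\chi^{\lambda/2}\le2(\chi/n)^4$. It therefore holds throughout the attempt with probability at least $3/4$.

Before the optimum is reached, the first offspring of both populations each gain exactly one 1-bit with probability at least $(\chi/(2n))^2$. The expected time until success or failure of the condition is thus at most $4n^3/\chi^2$ generations. By Markov's inequality, an attempt that begins the rule with $|x|_1=|y|_1$ succeeds with probability at least $1/4$. Repeating attempts proves the claim. ∎
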